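# An e/(e−1)-Competitive Randomized Algorithm for Average Completion Time Scheduling on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive on-line scheduling of jobs with release dates on $m$ identical machines, with the objective of minimizing the unweighted average completion time. For one machine, Chekuri, Motwani, Natarajan and Stein gave a randomized algorithm whose competitive ratio against an oblivious adversary is $e/(e-1)\approx1.582$, and this is optimal. We obtain the same ratio for every $m$. The best published bounds we know of are below 2 for each $m$ and approach 1.791 for large $m$. Our algorithm runs in $O(n\log n)$ time, and its guarantee holds even against an optimal preemptive schedule. Because of the one-machine lower bound, no smaller constant is valid for all $m$. The analysis combines a potential function for list schedules with a sharper form of the lower bound given by the one-machine relaxation.

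## 1 Introduction

We give a randomized on-line algorithm for *non-preemptive* scheduling on parallel machines to minimize *average completion time*. An instance consists of $m$ identical machines and $n$ jobs $J_1,\ldots,J_n$. Job $J_j$ has a processing time $p_j>0$ and a release date $r_j\ge0$. It must run without interruption on one machine, starting no earlier than $r_j$. If $C_j$ is its completion time, the objective is to minimize $\sum_jC_j$.

An on-line algorithm learns of $J_j$, and of $p_j$, at time $r_j$. A randomized on-line algorithm is $\rho$-competitive if its expected cost is at most $\rho$ times the off-line optimum on every instance fixed in advance (the *oblivious* adversary model).

The off-line problem has a polynomial time approximation scheme [1]. The difficulty on-line is that a machine given to a long job cannot be taken back when short jobs arrive. The price of this is known exactly for one machine. We show that it is no greater on any number of machines. We first describe the result in more detail and compare it with earlier work.

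**One Machine.** Phillips, Stein and Wein [11] obtained a 2-competitive algorithm by converting a preemptive schedule into a non-preemptive one. No deterministic algorithm does better [8]. Chekuri, Motwani, Natarajan and Stein [2] order the jobs by their *$\alpha$-points*, the times at which an $\alpha$ fraction of each job is done in the shortest remaining processing time (SRPT) schedule. Their main theorem is that drawing $\alpha$ with density $e^\alpha/(e-1)$ gives competitive ratio $e/(e-1)$. Stougie and Vestjens [15] proved a matching lower bound.

**Parallel Machines.** For $m$ machines, Chekuri et al. [2] introduced the relaxation to one preemptive machine of speed $m$, and derived the ratios $3-1/m$ and 2.83 from it. Later work gave the following bounds.

- Schulz and Skutella [13] gave a randomized 2-competitive algorithm.
- Correa and Wagner [4] gave randomized ratios that are below 2 for each $m$ and tend to 2.
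- Liu and Lu [10] gave a deterministic 2-competitive algorithm.
- Sitters [14] gave a deterministic algorithm whose ratio tends to $1+\frac{e}{2(e-1)}\approx1.791$ as $m$ grows.

The results of [4, 13, 14] also allow job weights. Günther, Maurer, Megow and Wiese [7] showed that for fixed $m$ a nearly optimal on-line algorithm can be found by enumeration, but they obtain no numerical bound in this way.

Our main result (Theorem 1) is an $\frac{e}{e-1}$-competitive randomized algorithm for the unweighted problem, for every $m$. It contains the on-line bound of [2] as the case $m=1$. By [15], the constant is the smallest that holds for all $m$ at once. We do not claim that it is optimal for a fixed $m\ge2$. We do show that the analysis of our algorithm is tight as $m\to\infty$ (Theorem 2).

**Techniques.** The algorithm is assembled from known parts. It runs SRPT on the fast machine of [2] and list schedules the jobs at their $\alpha$-points. Each job has its own independent $\alpha$, as in [6, 13]. The closest earlier algorithm is that of Correa and Wagner [4], who apply an exponential density depending on $m$ to a different schedule of the fast machine.

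Our contribution is the analysis, which has three parts. In Section 2 we bound from below the gap between the relaxation and any $m$-machine schedule. In Section 3 we define a potential, a weighted average of the times at which the machines become free. We show that its expectation at time $t$ is at most $\frac{e}{e-1}t$. Used one job at a time, a bound of this kind leads only to the constant 1.791 that appears in [14]. In Section 4 we instead count the unfinished jobs at each instant, treating the last $\lfloor m/2\rfloor$ jobs of the relaxation separately. The excess in this count is covered by the gap from Section 2.

Throughout the paper,
$$c=\frac{e}{e-1}\qquad\text{and}\qquad\beta=c-1=\frac1{e-1}.$$

## 2 The One-Machine Relaxation

The *fast machine* is a single preemptive machine of speed $m$. It receives the same jobs with the same release dates, and needs time $p_j/m$ for $J_j$. Let $P$ be the SRPT schedule on this machine, with ties broken by a fixed rule. Let $\tau_j$ be the completion time of $J_j$ in $P$. We use Schrage's theorem [12] that SRPT minimizes total completion time among all preemptive one-machine schedules with release dates.

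It is shown in [2] that $\sum_j\tau_j$ is a lower bound on the cost of any $m$-machine schedule. We need to know how much is lost in this bound. The following lemma is in the spirit of the inequality of Eastman, Even and Isaacs [5] and its version for mean busy times [3].

**Lemma 1** *Let $N$ be any $m$-machine schedule, possibly with preemption and migration. Let $R(s)$ be the number of jobs that $N$ runs at time $s$. Then*
$$\sum_jC_j^N\ \ge\ \sum_j\tau_j+\int_0^\infty\sum_{l=1}^{R(s)}\Big(1-\frac lm\Big)\,ds .$$

**Proof:** Number the jobs in order of completion in $N$. Let $R_k(s)$ be the number of jobs among $J_1,\ldots,J_k$ that $N$ runs at time $s$. Schedule the fast machine by always running the available job of smallest index, and let $\tau'_k$ be the resulting completion time of $J_k$.

Fix $k$. Let $r$ be the earliest time such that the fast machine is busy with $J_1,\ldots,J_k$ from $r$ until $\tau'_k$. Then $r\le r_k$. By the minimality of $r$, every job processed in this interval is released at or after $r$. Hence $N$ processes all these jobs within $[r,C_k^N]$, and
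$$m(\tau_k'-r)\le\int_r^{C_k^N}R_k(s)\,ds .$$
It follows that
$$C_k^N-\tau'_k\ \ge\ \int_r^{C_k^N}\Big(1-\frac{R_k(s)}m\Big)ds\ \ge\ \int_{\{s:\,N\text{ runs }J_k\}}\Big(1-\frac{R_k(s)}m\Big)ds .$$
As $J_k$ ranges over the jobs running at time $s$, the number $R_k(s)$ takes the values $1,\ldots,R(s)$. Summing over $k$ and using $\sum_k\tau_k\le\sum_k\tau'_k$ gives the lemma. □

We will use the lemma to pay for charges that are proportional to the processing times.

**Corollary 1** *Let $y_1,\ldots,y_n$ be real numbers such that $\sum_{j\in Q}y_j\le c\sum_{l=1}^{|Q|}(m-l)$ for every set $Q$ of at most $m$ jobs. Then every schedule $N$ as in Lemma 1 satisfies*
$$c\sum_j\tau_j+\sum_j\frac{y_jp_j}{m}\ \le\ c\sum_jC_j^N .$$

**Proof:** Apply the hypothesis to the set of jobs that $N$ runs at time $s$. Divide by $m$, integrate over $s$, and use Lemma 1. □

## 3 A Randomized Conversion Algorithm

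In this section we describe how $P$ is converted into a non-preemptive $m$-machine schedule. We then bound how far into the future the machines are committed.

### 3.1 The algorithm RANDOM LIST

Define
$$\kappa=\frac1{e^{1/m}-1},\qquad F(x)=\kappa\,(e^{x/m}-1)\quad(0\le x\le1).$$
Then $\kappa\le m$. The function $F$ is a convex distribution function, so $F(x)\le x$. Moreover,
$$mF'(x)=\kappa+F(x)=(\kappa+1)\,e^{(x-1)/m}.\tag{1}$$

For $x\in(0,1]$, the *$x$-point* of a job is the first time at which $P$ has processed an $x$ fraction of it. The algorithm RANDOM LIST simulates $P$ and acts as follows.

1. When $J_j$ is released, draw $\alpha_j\in(0,1]$ independently with distribution function $F$.
2. At the $\alpha_j$-point of $J_j$, denoted $t_j$, *admit* $J_j$ to the end of a queue.
3. Whenever a machine is free and the queue is not empty, start the first job of the queue.

The algorithm is on-line, and the admission times are distinct. From now on $C_j$ denotes the completion time of $J_j$ under RANDOM LIST, and "running" refers to its $m$ machines. A job is *present* at time $s$ if $t_j\le s<C_j$. It is *queued* if it is present and not running. The *rank* of a present job is its position among the present jobs in order of admission.

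If fewer than $m$ jobs are admitted before $J_j$, then $J_j$ starts at $t_j$. Otherwise it starts at the maximum of $t_j$ and the $m$th largest completion time among those jobs. This gives the first fact below directly, and the second by induction along the list.

**Fact 1** *A present job is running if and only if its rank is at most $m$.*

**Fact 2** *Suppose one job is deleted from the list and the other admission times are kept. Then no completion time increases, and the jobs admitted before the deleted job are unaffected.*

### 3.2 A potential function

For integers $i\ge0$ let
$$h(i)=\beta\,\big(e^{\min(i,m)/m}-1\big),\qquad\delta(i)=h(i+1)-h(i).$$
Thus $h(0)=0$, and $h(i)=1$ for $i\ge m$. For $0\le i<m$ we have $\delta(i)=\beta e^{i/m}/\kappa$. Hence $\delta$ is increasing in this range, and
$$1-h(i)+\kappa\,\delta(i)=c\quad(0\le i<m),\qquad(\kappa+1)\,\delta(m-1)=c.\tag{2}$$

**Definition 1** *For $s\ge t$, let $n_t(s)$ be the number of jobs with $t_j\le t$ and $C_j>s$. Let $\phi_t(s)=1$ for $s<t$ and $\phi_t(s)=h(n_t(s))$ for $s\ge t$. The* potential *at time $t$ is $\Phi(t)=\int_0^\infty\phi_t(s)\,ds$.*

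We will show that $\mathbf E[\Phi(t)]\le ct$. The idea is as follows. As $P$ advances through a job, the rate at which that job is admitted grows. So does the probability that the job already occupies a machine, and an occupied machine slows the growth of $\Phi$. By (1) and (2) these effects cancel. The cancellation can fail if $P$ interrupts the job for so long that the job finishes on its real machine. Lemma 2 shows that in this case the interrupting jobs make up the difference, because SRPT guarantees that they are shorter.

Fix a job $J_k$ and the values $\alpha_j$ for all $j\ne k$. Write $p=p_k$, and let $t(x)$ be the $x$-point of $J_k$. Let $S^\alpha$ be the schedule produced when $\alpha_k=\alpha$, and let $S^-$ be the schedule obtained by deleting $J_k$ from the list. We use the following notation.

- $\nu_x(s)$ is the value of $n_{t(x)}(s)$ in $S^-$.
- $i(x)=\nu_x(t(x))$ is the number of jobs present in $S^-$ at time $t(x)$.
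- $W=\{x:i(x)\ge m\}$, and $w(x)$ is the measure of $W\cap(0,x]$.

For $x\notin W$, define $\sigma(x)$ by
$$\frac1p\int_{t(x)}^{t(x)+p}\delta(\nu_x(s))\,ds=(1-\sigma(x))\,\delta(i(x)).$$
Since $\nu_x$ is non-increasing, $\sigma(x)\ge0$. More precisely, suppose $d$ of the jobs present in $S^-$ at time $t(x)$ finish by time $t(x)+(1-\theta)p$, where $0\le\theta\le1$. Then
$$\sigma(x)\ge\theta\,(1-e^{-d/m}).\tag{3}$$

**Lemma 2** *Let $x\notin W$ and $0<\alpha<x$. If exactly $i(x)$ jobs are present in $S^\alpha$ at time $t(x)$, then*
$$F(\alpha)\le(\kappa+F(x))\,\sigma(x)+\frac{w(x)}m .$$

**Proof:** Write $t=t(x)$. By Fact 2, every job present at $t$ in $S^-$ is also present in $S^\alpha$. So the hypothesis says that the same jobs are present in both schedules, and that $J_k$ has finished in $S^\alpha$.

Let $X$ be the set of jobs other than $J_k$ that $P$ processes between $t(\alpha)$ and $t$. For $J_j\in X$, let $x_j\in[\alpha,x)$ be the fraction of $J_k$ that is done when $P$ first processes $J_j$ in this interval. Since $P$ follows SRPT and processes $J_k$ just before $t(\alpha)$ and just before $t$, each $J_j\in X$ has three properties:

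- it is released no earlier than $t(\alpha)$;
- $p_j\le(1-x_j)p\le(1-\alpha)p$;
- it completes in $P$, and is therefore admitted, before $P$ returns to $J_k$.

The fast machine is busy from $t(\alpha)$ to $t$, and does $(x-\alpha)p$ units of $J_k$ in that time. So the total processing time of $X\cup\{J_k\}$ is
$$m\,(t-t(\alpha))+(1-x+\alpha)p .$$
None of these jobs starts before $t(\alpha)$ in $S^\alpha$. Hence at least $(1-x+\alpha)p>0$ units of their work remain at time $t$. All of this work belongs to jobs of $X$ that are present at $t$. We consider two cases.

1. *At least two jobs of $X$ are present at $t$.* Since $i(x)<m$, they are running in $S^-$, and they finish there by $t+(1-\alpha)p$. Also $m>2$, so $e^{-1/m}\ge1/m$. By (3),
$$\sigma(x)\ge\alpha\,(1-e^{-2/m})\ge\alpha\Big(1+\frac1m\Big)(1-e^{-1/m}).$$

2. *Exactly one job $J_j\in X$ is present at $t$.* Then $(1-x+\alpha)p\le p_j\le(1-\alpha)p$, so $x\ge2\alpha$. In $S^-$, the job $J_j$ is present at time $t(x')$ for all $x'\in(x_j,x]$, and it is running at that time if $x'\notin W$. So it has been processed for at least $(x-x_j-w(x))p/m$ time by $t$. It therefore finishes in $S^-$ at $t+(1-\theta)p$, where $\theta\in[0,1]$ and
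$$\theta\ \ge\ x_j+\frac{x-x_j-w(x)}m\ \ge\ \alpha\Big(1+\frac1m\Big)-\frac{w(x)}m .$$
By (3), $\sigma(x)\ge\theta(1-e^{-1/m})$.

Since $1-e^{-1/m}=1/(\kappa+1)$, equation (1) gives $(\kappa+F(x))(1-e^{-1/m})=e^{(x-1)/m}\le1$. So in both cases
$$(\kappa+F(x))\,\sigma(x)+\frac{w(x)}m\ \ge\ \alpha\,\frac{m+1}m\,e^{(x-1)/m}\ \ge\ \alpha F'(x)\ \ge\ F(\alpha).$$
The last two steps use (1), $\kappa\le m$ and the convexity of $F$. □

**Lemma 3** *For every fixed $t\ge0$, $\mathbf E[\Phi(t)]\le ct$.*

**Proof:** We have $\Phi(0)=0$. Between admissions, $\Phi$ grows at rate $1-h(i)$, where $i$ is the number of present jobs.

When a job is admitted, $\Phi$ jumps by the integral of $\delta(\nu(s))$ from its admission to its completion. Here $\nu(s)$ counts the earlier jobs that finish after $s$. While the job is queued, $\nu(s)\ge m$ and the integrand is zero. So the jump equals the integral over the interval in which the job runs.

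While $P$ is idle, $\Phi$ grows at rate at most $1\le c$. Charge all other continuous growth to the job that $P$ is processing, and charge each jump to the job admitted. Suppose $P$ has processed a $y$ fraction of $J_k$ by time $t$. It suffices to show that the expected charge to $J_k$ up to time $t$ is at most $c\,yp_k/m$.

Condition on all $\alpha_j$ with $j\ne k$, and use the notation above. Let $I(x)$ be the random number of jobs present at $t(x)$. Let $\Delta(x)$ be the jump caused by $J_k$ when $\alpha_k=x$. By (1), the expected charge is $\frac pm\int_0^y\rho(x)\,dx$, where
$$\rho(x)=1-\mathbf E[h(I(x))]+(\kappa+F(x))\,\frac{\Delta(x)}p .$$
By Fact 2, $I(x)\ge i(x)$ always holds, and $\Delta(x)$ is computed with $\nu=\nu_x$. Write $\delta^*=\delta(m-1)$.

If $x\in W$, then $h(I(x))=1$ and $\Delta(x)\le\delta^*p$. By (2),
$$\rho(x)\le c-\delta^*(1-F(x))\le c-\delta^*(1-x).$$

If $x\notin W$, write $i=i(x)$. When $\alpha_k=x$ the job starts at once, so $\Delta(x)=(1-\sigma(x))\delta(i)p$. Let $q$ be the probability that $\alpha_k<x$ and $I(x)=i$. Then
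$$\mathbf E[h(I(x))]\ge h(i)+(F(x)-q)\,\delta(i).$$
If $q>0$, then $q$ is at most the supremum of $F(\alpha)$ over the values $\alpha$ in this event. So Lemma 2 gives $q\le(\kappa+F(x))\sigma(x)+w(x)/m$, and this is trivially true if $q=0$. By (2),
$$\rho(x)\le c+\delta(i)\big(q-(\kappa+F(x))\sigma(x)\big)\le c+\delta^*w(x).$$

Finally,
$$\int_0^yw(x)\,dx=\int_{W\cap(0,y]}(y-x)\,dx\le\int_{W\cap(0,y]}(1-x)\,dx .$$
Thus the saving on $W$ covers the excess outside $W$, and $\int_0^y\rho(x)\,dx\le cy$. □

## 4 Total Completion Time on Parallel Machines

We now turn the bound on the potential into a bound on the objective. Let $U(s)$ be the number of jobs with $C_j>s$, whether released or not, so that $\sum_jC_j=\int_0^\infty U(s)\,ds$. We bound $U(s)$ mainly by the functions $\phi_{\tau_j}(s)$, whose integrals Lemma 3 controls. Each running job also pays a price per unit of time, and Corollary 1 will cover these payments.

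The analysis has three parameters, none of which is used by the algorithm. They are an integer $L$ with $0\le L\le m$, a real $A\ge0$, and a real $b\in[0,1]$. Define
$$G(i)=\sum_{l=1}^ih(l),\qquad D=\max_{0\le i\le m}\big(bi-G(i)\big),\qquad\gamma=b\kappa+\beta(L-A)-D .$$

**Definition 2** *The parameters are* admissible *if*

*(C1)* $b\le(A+1)\,h(1)$;

*(C2)* $bi-G(i)+L-(m-i)\le A\,h(i)$ *for* $0\le i\le m$;

*(C3)* $D\le\beta(L-A)$;

*(C4)* $\sum_{l=1}^m\min(\beta l,\gamma)\ \ge\ m\kappa-c\,m(m-1)/2$.

We assume for now that the parameters are admissible. Section 4.2 shows that such parameters exist for every $m$.

### 4.1 Counting unfinished jobs

The last $L$ jobs to complete in $P$ are *late*, and the others are *early*. Let $T$ be the largest $\tau_j$ of an early job. If $n\le L$, then all jobs are late and $T=0$. None of this depends on the random choices.

The *price* of $J_j$ is $1-b$ if $t_j\le T$, and is 1 otherwise. Let $\Pi(s)$ be the total price of the jobs running at time $s$. We use three further functions of $s$.

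- $\chi(s)=1$ if at time $s$ the schedule $P$ is processing a job that has already been admitted, and $\chi(s)=0$ otherwise. We regard processing intervals as open on the right, so this job has $\tau_j>s$.
- $\lambda(s)$ is the number of jobs with $\tau_j>s$.
- $\Psi(s)=\sum_{j\text{ early}}\phi_{\tau_j}(s)+A\,\phi_T(s)$.

**Fact 3** *If $\tau_j\le s<C_j$, then $J_j$ is present at time $s$. If its rank is $l$, then $\phi_{\tau_j}(s)\ge h(l)$. In particular, $\phi_{\tau_j}(s)=1$ if $J_j$ is queued.*

**Proof:** We have $t_j\le\tau_j$. So $n_{\tau_j}(s)$ counts $J_j$ and all present jobs admitted before it. □

The next two lemmas hold for every outcome of the random choices.

**Lemma 4** *For $s<T$,*
$$U(s)\le\Psi(s)+\Pi(s)+L-A+D-(1-b)\chi(s).$$

**Proof:** Call $J_j$ *overdue* if $\tau_j\le s<C_j$. Overdue jobs are early. Suppose $i$ of them are running and $q$ are queued. Let $f$ be the number of jobs with $C_j\le s<\tau_j$. Then
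$$U(s)=\lambda(s)-f+q+i .$$
Exactly $\lambda(s)-L$ early jobs have $\tau_j>s$, and each contributes 1 to $\Psi(s)$. The running overdue jobs have distinct ranks. So by Fact 3,
$$\Psi(s)\ge\lambda(s)-L+q+G(i)+A .$$
Let $i'$ be the number of running jobs that are not overdue. Every running job was admitted before $T$, so $\Pi(s)=(1-b)(i+i')$. Therefore
$$U(s)-\Psi(s)-\Pi(s)-(L-A)\ \le\ bi-G(i)-f-(1-b)i' .$$

The right side is at most $D$, which settles the case $\chi(s)=0$. If $f+i'\ge1$, it is at most $D-(1-b)$.

It remains to consider $\chi(s)=1$ with $f=i'=0$. The job that $P$ is processing has then been admitted, but it is neither finished nor running. So it is queued, and $i=m$. Since $h(m)=1$,
$$bm-G(m)=b(m-1)-G(m-1)-(1-b)\le D-(1-b).\qquad\square$$

**Lemma 5** *For $s\ge T$,*
$$U(s)\le\Psi(s)+\Pi(s)+\lambda(s)-\chi(s).$$

**Proof:** At most $\lambda(s)-\chi(s)$ jobs have not yet been admitted. Let $i$ be the number of running jobs that were admitted by time $T$. The total number of running jobs is then $\Pi(s)+bi$. So if $q$ jobs are queued, it suffices to show that
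$$bi+q\le\Psi(s).$$
Note that $\phi_T(s)\ge h(i)$. If there are no early jobs, then $T=0$ and $n\le m$, so $i=q=0$. Otherwise we consider two cases.

1. *$q=0$.* Some early job has $\tau_j=T$, so $\Psi(s)\ge(A+1)h(i)$. By convexity $h(i)\ge i\,h(1)$, and (C1) gives $\Psi(s)\ge bi$.

2. *$q>0$.* All $m$ machines are busy. The $i$ running jobs admitted by time $T$ have ranks $1,\ldots,i$. Suppose $d$ of them are late. The other $m-i$ running jobs are all late, since every early job is admitted by time $T$. Hence at most $L-d-(m-i)$ late jobs are queued. If $q'$ early jobs are queued, then
$$q\le q'+L-d-(m-i).$$
Fact 3 and $h\le1$ give
$$\Psi(s)\ge q'+G(i)-d+A\,h(i).$$
The claim now follows from (C2). □

We next integrate these bounds and take expectations.

**Lemma 6** *Let $l_j$ be the position of $J_j$ in the completion order of $P$, counted from the end, so that the last job has $l_j=1$. Then*
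$$\mathbf E\Big[\sum_jC_j\Big]\ \le\ c\sum_j\tau_j+\sum_j\big(\kappa-\min(\beta l_j,\gamma)\big)\frac{p_j}m .$$

**Proof:** We have $\sum_{j\text{ late}}\tau_j=LT+\int_T^\infty\lambda(s)\,ds$. So Lemma 3 gives
$$\mathbf E\int_0^\infty\Psi(s)\,ds\ \le\ c\sum_j\tau_j-c(L-A)T-c\int_T^\infty\lambda(s)\,ds .$$
Let $\mu_j$ be the fraction of $J_j$ that $P$ processes by time $T$. Then $t_j\le T$ with probability $F(\mu_j)$, so
$$\mathbf E\int_0^\infty\Pi(s)\,ds=\sum_j(1-bF(\mu_j))\,p_j .$$
By Lemmas 4 and 5, the difference $\mathbf E[\sum_jC_j]-c\sum_j\tau_j$ is at most
$$\sum_j(1-bF(\mu_j))p_j+\int_0^T\!\big(D-\beta(L-A)-(1-b)\mathbf E[\chi(s)]\big)ds-\int_T^\infty\!\big(\beta\lambda(s)+\mathbf E[\chi(s)]\big)ds .$$

By (C3), the times at which $P$ is idle contribute at most zero. Suppose $P$ is processing $J_j$ at time $s$ and has done an $x$ fraction of it. Then $\mathbf E[\chi(s)]=F(x)$ and $\lambda(s)\ge l_j$. Writing $\mu=\mu_j$, the total contribution of $J_j$ is therefore at most $p_j/m$ times
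$$m-bmF(\mu)+\mu\big(D-\beta(L-A)\big)+b\int_0^\mu F(x)\,dx-\int_0^1F(x)\,dx-(1-\mu)\beta l_j .$$
By (1), $\int_0^\mu F(x)\,dx=mF(\mu)-\kappa\mu$, and in particular $\int_0^1F(x)\,dx=m-\kappa$. So the expression equals
$$\kappa-\mu\gamma-(1-\mu)\beta l_j\ \le\ \kappa-\min(\beta l_j,\gamma).\qquad\square$$

### 4.2 Choosing the parameters

**Lemma 7** *For every $m\ge1$ there are admissible parameters with $L=\lfloor m/2\rfloor$.*

**Proof:** We list values for $m\le7$ and give a formula for $m\ge8$.

*The case $m\le7$.* For $m\le5$ take $b=h(1)$, so that $D=0$. For $m=6,7$ take $b=2h(1)$. Then $D=h(1)$, because $h(l)\ge2h(1)$ for $l\ge2$. Take $A$ from the table below. Conditions (C1) and (C3) are immediate.

For $i\le m-L$, condition (C2) follows from (C1), because $bi\le(A+1)h(i)\le G(i)+Ah(i)$. For the other values of $i$ it says that $A\ge A_0$, where
$$A_0=\max_{m-L<i\le m}\frac{bi-G(i)+L-m+i}{h(i)} .$$
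Since $\kappa h(1)=\beta$, we have $\gamma/\beta=L+1-A$ for $m\le5$, and $\gamma/\beta=L+2-A-1/\kappa$ for $m=6,7$. The last two columns give the two sides of (C4), divided by $\beta$. The left side is rounded down. The right side and $A_0$ are rounded up.

| $m$ | $\kappa$ | $h(1),\ldots,h(m-1)$ | $A$ | $A_0$ | left | right |
|---|---|---|---|---|---|---|
| 1 | $\beta$ | none | 0 | none | 1 | 1 |
| 2 | 1.5415 | .3775 | 0.4 | 0.38 | 2.6 | 2.58 |
| 3 | 2.5277 | .2302, .5516 | 0 | −0.09 | 5 | 4.88 |
| 4 | 3.5208 | .1653, .3775, .6501 | 0.5 | 0.47 | 8 | 7.89 |
| 5 | 4.5167 | .1289, .2862, .4785, .7132 | 0.1 | 0.04 | 11.7 | 11.63 |
| 6 | 5.5139 | .1055, .2302, .3775, .5516, .7571 | 1.4 | 1.37 | 16.25 | 16.08 |
| 7 | 6.5119 | .0894, .1925, .3114, .4486, .6068, .7894 | 1 | 0.82 | 21.38 | 21.25 |

So (C2) and (C4) hold in every row.

*The case $m\ge8$.* We have $\kappa+\frac12=\frac12\coth\frac1{2m}$ and $m/\kappa=e^{1/(2m)}\cdot2m\sinh\frac1{2m}$. The standard inequalities $1/u\le\coth u\le1/u+u/3$ and $\ln(\sinh u/u)\le u^2/6$ give
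$$m-\frac12\le\kappa\le m-\frac12+\frac1{12m},\qquad m\ln\frac m\kappa\le\frac12+\frac1{24m}.\tag{4}$$
Summing a geometric series gives
$$G(i)=(\kappa+1)h(i)-\beta i\qquad(0\le i\le m).\tag{5}$$

Let $B=0.72$ if $m$ is odd, and $B=0.72+1.2/m$ if $m$ is even. Set
$$b=B-\beta,\qquad A=b\kappa/\beta-1 .$$
Then $0.138<b<0.289$ and $A>0$. Condition (C1) holds with equality, and
$$\gamma=\beta(L+1)-D.\tag{6}$$

*Condition (C2).* By (5), this condition reads
$$L\le m-(1+B)i+\kappa B\,(e^{i/m}-1).$$
Over real $i$, the right side is smallest when $e^{i/m}=m(1+B)/(\kappa B)$. Put $\psi(B)=2-(1+B)\ln(1+1/B)$. By (4) and $B\le1$, the minimum is
$$m\psi(B)-(1+B)\,m\ln\frac m\kappa+(m-\kappa)B\ \ge\ m\psi(B)-\frac12-\frac1{6m}.$$
The function $\psi$ is concave, with $\psi(0.72)>0.5021$ and $\psi(0.87)>0.569$.

- For odd $m\ge9$ we have $0.0021m\ge1/(6m)$. So the minimum is at least $(m-1)/2=L$.
- For even $m\ge8$ we have $B=(1-\frac8m)\,0.72+\frac8m\,0.87$, so $\psi(B)\ge0.5+0.552/m$. The minimum is then at least $m/2+0.052-1/48\ge L$.

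*A bound on $\gamma$.* Let $v=m+\frac12$, so that $v\le\kappa+1$, and let $u=i/m$. By (5),
$$\frac{bi-G(i)}\beta\ \le\ \frac{mB}\beta\,u-v\Big(u+\frac{u^2}2\Big)\ \le\ \frac{(mB/\beta-v)^2}{2v}.$$

- For odd $m\ge9$ we have $0\le mB/\beta-v\le0.2372v-0.6$. Hence
$$D/\beta\le0.028132v-0.1423+0.18/v\le0.0282m-0.1 .$$
- For even $m\ge8$ we have $0\le mB/\beta-v\le0.2372v+1.444$. Hence
$$D/\beta\le0.028132v+0.3426+1.0426/v\le0.0282m+0.48 .$$

In both cases (6) gives $\gamma\ge\beta z$, where $z=0.4718m+0.52$.

*Condition (C3).* This condition is equivalent to $\gamma\ge b\kappa$. It holds because, for $m\ge8$,
$$\gamma\ge0.274m+0.3\ge0.139m+1.2\ge bm\ge b\kappa .$$

*Condition (C4).* If $f$ is the fractional part of $z$, then
$$\sum_{1\le l\le z}(z-l)=\frac{z(z-1)+f(1-f)}2\le\frac{(z-1/2)^2}2 .$$
So the left side of (C4), divided by $\beta$, is at least
$$\sum_{l=1}^m\min(l,z)\ \ge\ zm-\frac{(z-1/2)^2}2\ \ge\ 0.3605m^2+0.51m .$$
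By (4), the right side divided by $\beta$ is at most
$$\Big(\frac e2-1\Big)m^2+\frac m2+\frac{e-1}{12}\ \le\ 0.3592m^2+0.5m+0.144 .$$
The difference is at least $0.0013m^2+0.01m-0.144$, which is positive for $m\ge8$. □

### 4.3 The competitive ratio

**Theorem 1** *For every number $m\ge1$ of identical machines and every instance with release dates,* RANDOM LIST *produces on-line a non-preemptive schedule with*
$$\mathbf E\Big[\sum_jC_j\Big]\ \le\ \frac e{e-1}\sum_jC_j^N$$
*for every $m$-machine schedule $N$, even one with preemption and migration. In particular, it is $\frac e{e-1}$-competitive for unweighted total completion time against an oblivious adversary. It runs in $O(n\log n)$ time.*

**Proof:** Take admissible parameters from Lemma 7. Let $g_l=\kappa-\min(\beta l,\gamma)$ for $l\ge1$. This sequence is non-increasing and drops by at most $\beta<c$ in each step. So the numbers $c(m-l)-g_l$ decrease with $l$. By (C4) their sum over $1\le l\le m$ is non-negative, and hence so is every initial part of that sum.

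The positions $l_j$ are distinct. So every set $Q$ of at most $m$ jobs satisfies
$$\sum_{j\in Q}g_{l_j}\ \le\ \sum_{l=1}^{|Q|}g_l\ \le\ c\sum_{l=1}^{|Q|}(m-l).$$
The bound now follows from Lemma 6 and Corollary 1 with $y_j=g_{l_j}$.

There are $O(n)$ releases, preemptions, admissions and completions. With priority queues, each takes $O(\log n)$ time. Here arithmetic operations and the drawing of an $\alpha_j$ count as single steps. □

We also give a negative result, which shows that the analysis of this algorithm cannot be improved for large $m$.

**Theorem 2** *For $m\ge2$, the competitive ratio of* RANDOM LIST *is at least $1/\big(1-(1-1/m)^m\big)$. This tends to $e/(e-1)$ as $m\to\infty$.*

**Proof:** Let $q=1-1/m$. For $j=1,\ldots,m$, release a job of length $q^{j-1}$ at time $1-q^{j-1}$. At time $1-q^m$, release $K$ short jobs of length $1/K^2$.

The schedule $P$ processes the $j$th long job from $1-q^{j-1}$ to $1-q^j$. So all $m$ long jobs are admitted before any short job. No long job can finish before time 1, so no short job starts before time 1. The algorithm therefore pays at least $K$.

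A schedule that runs the short jobs first pays at most $K(1-q^m+1/K)+3m$. Letting $K\to\infty$ gives the bound. □

## 5 Conclusions

The randomized ratio $e/(e-1)$ for unweighted average completion time, which is optimal on one machine, can be achieved on any number of identical machines. We leave two questions unanswered.

The first is the optimal ratio for a fixed $m\ge2$. Theorem 2 concerns only RANDOM LIST. An algorithm that adapts its admission rate to the number of free machines may do better.

The second is whether Theorem 1 extends to weighted completion time on parallel machines. Our proof does not give this. Lemma 2 uses the fact that SRPT interrupts a job only for shorter ones, and Sections 2 and 4 count jobs without regard to weight.
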